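# Deterministic ordering mechanisms with pure equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic local coordination mechanisms for makespan on $m$ unrelated machines, in which every machine orders its jobs and runs them without preemption or idle time. The best price of anarchy previously known for such a mechanism that guarantees a pure Nash equilibrium is $\Theta(m)$. We give one that induces potential games and has price of anarchy $O(\log^2 m)$, answering a question of Caragiannis. It violates independence of irrelevant alternatives (IIA), and we prove that this is necessary: every mechanism of this kind that satisfies IIA and always has a pure equilibrium has price of anarchy, and even price of stability, $\Omega(\sqrt m)$. We also give an IIA mechanism that induces potential games and has price of anarchy $O(\sqrt{m\log m})$.

## 1 Introduction

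An instance of unrelated machine scheduling has $m\ge2$ machines and $n$ jobs, with distinct positive integers as IDs. Job $j$ needs time $p_{ij}\in(0,\infty]$ on machine $i$. Machine $i$ is *feasible* for $j$ if $p_{ij}<\infty$, and we assume that $q_j=\min_i p_{ij}$ is finite. Each job selects a feasible machine so as to minimize its completion time $C_j$. The social cost is the makespan $C_{\max}=\max_j C_j$, whose optimal value is denoted by $\mathrm{OPT}$.

In an *ordering mechanism*, each machine arranges its jobs in a sequence and runs them back to back from time zero. The sequence is a deterministic function of the IDs and processing-time vectors of the jobs on that machine. The mechanism satisfies *IIA* if the relative order of two jobs on a machine never depends on the other jobs.

An *equilibrium* always means a pure Nash equilibrium. The *price of anarchy* is the supremum, over instances, of $C_{\max}/\mathrm{OPT}$ for the worst equilibrium. The *price of stability* uses the best equilibrium instead. We speak of a *potential game* if some function of the assignment strictly decreases with every improving move. Such a game always has an equilibrium.

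Azar, Jain, and Mirrokni [3] gave an IIA ordering mechanism with price of anarchy $O(\log m)$. Fleischer and Svitkina [8], repairing an argument of [3] by means of preference-constrained oriented matchings, proved that no IIA ordering mechanism is asymptotically better. However, the mechanism of [3] may have no equilibrium, and on such instances its guarantee says nothing. To our knowledge, no ordering mechanism that guarantees an equilibrium was known to beat ShortestFirst, whose price of anarchy is $\Theta(m)$. Caragiannis [4] asked whether a non-preemptive mechanism can induce potential games and have price of anarchy $o(m)$.

Our first result is an ordering mechanism that induces potential games and has price of anarchy $O(\log^2 m)$. Best responses reach an equilibrium within $n$ rounds. The priorities of this mechanism change with time, so it does not satisfy IIA.

Our second result is that an IIA ordering mechanism with an equilibrium on every instance has price of stability $\Omega(\sqrt m)$. Thus, for the class of mechanisms considered in [8], the lower bound rises from logarithmic to polynomial as soon as equilibria are required to exist. The proof assumes no symmetry among machines, no scale invariance, and no continuity. We also give an IIA ordering mechanism that induces potential games and has price of anarchy $O(\sqrt{m\log m})$.

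We leave open the remaining factor of $\sqrt{\log m}$ under IIA, and whether $O(\log^2 m)$ can be improved without it. Section 2 contains both mechanisms. Section 3 identifies a pattern of priorities that rules out equilibria, and Section 4 uses it to prove the lower bound.

**1.1 Related work.** Coordination mechanisms were introduced by Christodoulou, Koutsoupias, and Nanavati [6]. Immorlica et al. [10] showed that ShortestFirst induces potential games, whose equilibria are the outputs of a greedy algorithm of Ibarra and Kim [9]. Our convergence proof extends their argument to a larger family of rules. The results of [3] and [8] on coordination mechanisms appear together in [2].

Polylogarithmic bounds with guaranteed equilibria are known when preemption and delays are allowed. Azar et al. [3] obtain $O(\log^2 m)$, while Caragiannis [4] and Caragiannis and Fanelli [5] obtain $O(\log m)$. Abed and Huang [1] prove a lower bound of $\Omega(\log m/\log\log m)$ for symmetric IIA mechanisms with preemption.

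We borrow two ideas from [3]: sharing a machine's time among geometric ranges of the inefficiency $p_{ij}/q_j$, and showing that the unfinished work repeatedly halves. Scheduling by inefficiency goes back to Davis and Jaffe [7]. Our contribution in Section 2 is a way to carry out this sharing by ordering alone while keeping a potential.

Instances with no equilibrium are known for the inefficiency-based order [3] and for suitably chosen priority lists [13]. In our lower bound the priorities are chosen by an arbitrary mechanism, and such an instance has to be found inside them.

## 2 Existence of equilibria and the two mechanisms

This section proves the two upper bounds. A *round* of best responses gives each job at least one turn, in which it moves to a best machine unless it is already on one.

**THEOREM 2.1.** *Let $\ell=\lceil\log_2 m\rceil+1$. There is an ordering mechanism that induces potential games and has price of anarchy at most $3e\ell^2+2$. From any assignment, $n$ rounds of best responses lead to an equilibrium.*

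**THEOREM 2.2.** *There is an IIA ordering mechanism that induces potential games and has price of anarchy $O(\sqrt{m\log m})$. From any assignment, $n$ rounds of best responses lead to an equilibrium.*

Both mechanisms belong to the following family. Each job $j$ has a strictly increasing function $\varphi_j$ from $(0,\infty)$ to a common linearly ordered set. This function is determined by the ID and processing-time vector of $j$, and is the same on all machines. Different jobs have disjoint ranges. Every machine runs Algorithm 1.

---

**Algorithm 1** Order$(i,S)$. Input: the set $S$ of jobs on machine $i$.

1. Set $s=0$.
2. **while** $S\neq\emptyset$ **do**
3. &emsp; Choose $j\in S$ minimizing $\varphi_j(s+p_{ij})$.
4. &emsp; Start $j$ at time $s$, remove it from $S$, and increase $s$ by $p_{ij}$.
5. **end while**

---

The *key* of job $j$ in an assignment is $\kappa_j=\varphi_j(C_j)$. The *decision times* of a machine are zero and the completion times of its jobs. The next three lemmas hold for every choice of the functions $\varphi_j$.

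**LEMMA 2.1.** *Keys increase along the schedule of each machine. Every improving move lexicographically decreases the list of all keys, sorted in increasing order. Moreover, $n$ rounds of best responses lead to an equilibrium.*

*Proof.* Compare the schedules of a machine $i$ with and without a job $j$. They agree until the time $s$ at which $j$ starts. Put $\kappa=\varphi_j(s+p_{ij})$. Any other job $j'$ still waiting at time $s$ has $\varphi_{j'}(s+p_{ij'})>\kappa$, so its key exceeds $\kappa$ in both schedules. This proves the first assertion. It also shows that adding or removing a job with key $\kappa$ leaves the set of keys below $\kappa$ unchanged.

Suppose that a job improves, and that its new key is $\kappa$. Its old key was larger, so the set of keys below $\kappa$ is unchanged on both machines involved. The key $\kappa$ itself is new. Hence the sorted list decreases.

Call a set $F$ of jobs *settled* if, under any further sequence of improving moves, its jobs keep their machines and keys, and these are the $|F|$ smallest keys. Suppose that a proper subset $F$ of the jobs is settled at the start of a round. It forms a prefix of the schedule of each machine $i$, of length $L_i$, say. Let $\kappa$ be the minimum of $\varphi_j(L_i+p_{ij})$ over $j\notin F$ and feasible $i$, and let $j$ be the job attaining it.

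From now on, every job outside $F$ has key at least $\kappa$. On a machine $i$ attaining the minimum, $j$ would start no later than $L_i$. So after its turn $j$ has key $\kappa$ and is on such a machine. It then keeps this key and cannot improve, so $F\cup\{j\}$ is settled. The empty set is settled initially, and therefore all jobs are settled after $n$ rounds. $\square$

**LEMMA 2.2.** *In an equilibrium, let $s$ be a decision time of machine $i$, and let $j$ be any job with $s+p_{ij}<C_j$. Then at time $s$ machine $i$ starts a job whose key is less than $\varphi_j(s+p_{ij})$.*

*Proof.* If $j$ is on $i$, then it is waiting at time $s$ and another job is chosen, so the claim follows from line 3. If $j$ is elsewhere and the claim fails, then after moving to $i$ it would start no later than $s$. This move would be improving. $\square$

We measure the work unfinished at time $t$ by
$$W(t)=\sum_{j:\,C_j>t}q_j .$$
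Note that $W(0)\le m\cdot\mathrm{OPT}$.

**LEMMA 2.3.** *In an equilibrium, $C_{\max}\le t+W(t)$ for every $t\ge0$.*

*Proof.* Given a job $j$, choose $i$ with $p_{ij}=q_j$. Let $s$ be the last completion time on $i$ of a job with key less than $\kappa_j$, or zero if there is none. If $s+q_j<C_j$, then by Lemma 2.2 another job with key less than $\kappa_j$ starts at $s$, which is impossible. Thus $C_j\le s+q_j$.

Consequently, if the jobs are examined in increasing order of keys, job $j$ raises the largest completion time seen so far by at most $q_j$. Only jobs with $C_j>t$ can raise it above $t$. $\square$

*Proof of Theorem 2.1.* Put $\varepsilon=1/\ell^2$. For every integer $k$, let
$$t_k=(1+\varepsilon)^k,\qquad R_k=2^{\,k\bmod \ell},$$
and call $(t_k,t_{k+1}]$ *phase* $k$. For $C$ in phase $k$, define
$$\varphi_j(C)=\bigl(k,\ C-R_kq_j,\ \mathrm{ID}(j)\bigr),$$
where triples are compared lexicographically. So a machine considers the waiting jobs that can finish in the earliest phase $k$, and starts one that minimizes $p_{ij}-R_kq_j$. Each $\varphi_j$ is strictly increasing, and Lemma 2.1 gives the potential and the convergence.

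Fix an equilibrium and an optimal assignment $o$, and write $\omega=\mathrm{OPT}$. For $0\le c<\ell$, let
$$J_c=\{j: 2^{c-1}<p_{o(j)j}/q_j\le 2^c\},$$
and let $W_c(t)$ be the contribution of $J_c$ to $W(t)$. A job in none of these sets has $q_j<p_{o(j)j}/m$. Hence
$$W(t)\le\omega+\sum_c W_c(t).\tag{2.1}$$

Consider a phase $k$ of length at least $3\omega$, and let $c=k\bmod\ell$. We claim that
$$W_c(t_{k+1})\le W(t_k)-W(t_{k+1}).\tag{2.2}$$

Let $i=o(j)$ for some $j\in J_c$ with $C_j>t_{k+1}$. At any decision time $s\le t_{k+1}-\omega$ of $i$, we have $s+p_{ij}\le t_{k+1}<C_j$. By Lemma 2.2, the machine starts a job $j'$ with $\kappa_{j'}<\varphi_j(s+p_{ij})$. Comparing first coordinates shows that $j'$ finishes by $t_{k+1}$. If it finishes after $t_k$, then both first coordinates equal $k$, and so
$$p_{ij'}-R_kq_{j'}\le p_{ij}-R_kq_j\le0 .$$

It follows that on machine $i$ the interval $(t_k,t_{k+1}-\omega]$ is covered by jobs $j'$ that finish in phase $k$ and have $q_{j'}\ge p_{ij'}/R_k$. These jobs contribute at least $2\omega/R_k$ to the right side of (2.2). The jobs of $J_c$ that $o$ assigns to $i$ contribute at most $\omega/2^{c-1}=2\omega/R_k$ to the left side. Summing over all such machines $i$ proves (2.2).

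Phases grow in length, and $\ell$ consecutive phases meet every residue $c$. Since each $W_c$ is non-increasing, (2.1) and (2.2) give $W(t_{k+\ell})-\omega\le W(t_k)-W(t_{k+\ell})$. Equivalently,
$$W(t_{k+\ell})-\omega\le\tfrac12\bigl(W(t_k)-\omega\bigr).$$

Let $k$ be the first phase whose length $\varepsilon t_k$ is at least $3\omega$, and apply this inequality $\ell-1$ times. At time $t=t_{k+\ell(\ell-1)}$ we have $W(t)\le2\omega$, and
$$t\le\frac{3\omega}{\varepsilon}(1+\varepsilon)^{1+\ell(\ell-1)}\le3e\ell^2\omega .$$
Lemma 2.3 completes the proof. $\square$

*Proof of Theorem 2.2.* Let $R=\lceil\sqrt{m/\log_2m}\,\rceil$, and put
$$\varphi_j(C)=\bigl(C-Rq_j,\ \mathrm{ID}(j)\bigr).$$
Machine $i$ now sorts its jobs by $p_{ij}-Rq_j$, breaking ties by ID. This satisfies IIA, and Lemma 2.1 applies.

Fix an equilibrium, and let $o$ and $\omega$ be as before. Call $j$ *good* on $i$ if $p_{ij}\le Rq_j$. A good job runs for at most $R\omega$. The jobs that are not good on their optimal machines contribute at most $m\omega/R$ to $W$.

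Let $t\ge0$, and suppose that $j$ is good on $i=o(j)$ and has $C_j>t+2R\omega$. By Lemma 2.2, machine $i$ starts a good job at every decision time up to $t+R\omega$. Thus $(t,t+R\omega]$ is covered by good jobs that finish in $(t,t+2R\omega]$. Their values of $q$ sum to at least $\omega$, while those of the jobs that $o$ assigns to $i$ sum to at most $\omega$. Summing over all such machines gives
$$W(t+2R\omega)-m\omega/R\le W(t)-W(t+2R\omega).$$

So the excess of $W$ over $m\omega/R$ at least halves in every period of length $2R\omega$. After $\lceil\log_2R\rceil$ periods we have $W\le2m\omega/R$. By Lemma 2.3,
$$C_{\max}/\omega\le2R\lceil\log_2R\rceil+2m/R=O(\sqrt{m\log m}).\qquad\square$$

## 3 Instances without an equilibrium

Under IIA, each machine has a fixed priority order on any finite pool of jobs for which it is feasible, and it schedules every subset of the pool in that order. In this section we take such orders as given.

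Let $h\ge2$ be an integer with $2h^2\le m$. Choose disjoint sets of machines $U,Y,V$ with $|U|=|Y|=h$ and $|V|=h^2$. For these machines, fix numbers $\alpha_i\in[1,2]$ that are linearly independent over the rationals. Let $H\ge80h^3$ be a parameter.

A *type* is a triple $(a,v,S)$ with $a\in U$, $v\in V$, and $S\subseteq Y$. A job of this type and of *scale* $\mu>0$ has the following processing times.

| Machine $i$ | Time |
|---|---|
| $a$ | $\mu\alpha_i$ |
| in $(U\setminus\{a\})\cup S$ | $\mu h\alpha_i$ |
| $v$ | $40\mu h\alpha_i$ |
| in $V\setminus\{v\}$ | $\mu H$ |
| any other | $\infty$ |

A *class* is a nonempty set of jobs of one type and one scale. We write $K\prec_iK'$ if $i$ is feasible for both classes and all jobs of $K$ precede all jobs of $K'$ there. A collection of disjoint classes is *separated* if every two of them are comparable in this sense on every machine feasible for both.

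Consider an assignment of separated classes. If the jobs of $K$ take time $p$ on machine $i$, and the classes preceding $K$ have total load $L$ there, then the *slots* of $K$ on $i$ are the times $L+p,L+2p,\dots$. The jobs of $K$ on $i$ occupy an initial segment of these slots. Let $T_K$ be the largest completion time in $K$.

**LEMMA 3.1.** *In an equilibrium of separated classes, every slot of $K$ earlier than $T_K$ is occupied. In particular, if the jobs of $K$ take time $p<\infty$ on $i$, then $K$ and the classes preceding it have total load at least $T_K-p$ on $i$.*

*Proof.* Suppose that the first unoccupied slot on $i$ is earlier than $T_K$. A job of $K$ that finishes at $T_K$ is then on another machine. By moving to $i$, it would finish no later than that slot. $\square$

The next lemma produces a cycle of incentives. When a job of class $Z$ uses machine $v$, it displaces tiny jobs of class $B$. Some of them go to machine $u$ and drive away a job of class $X$. This makes room on $u$ for the job of $Z$, which therefore leaves $v$, and all these moves are then reversed.

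**LEMMA 3.2.** *For all sufficiently large $H$ there is $\lambda>0$ with the following property. Let $X$ and $Z$ be classes of a common scale and of types $(a,v,S_X)$ and $(a,v,S_Z)$. Let $B$ have type $(a',v',S_B)$, and let its scale be $\mu\le\lambda$ times theirs. Suppose that the three classes are separated, that $v'\ne v$, that $S_X\not\subseteq S_Z\cup S_B$, and that*
$$B\prec_uX\prec_uZ\ \text{ for some }u\in U,\qquad Z\prec_vB .$$
*If the classes are sufficiently large in terms of $h$ and $\mu$, then some subset of their jobs forms an instance with no equilibrium.*

*Proof.* There are finitely many choices of the three types and of the relations $\prec_i$ among the classes. It therefore suffices to choose $H$ and $\lambda$ for one of them. Since the priority orders are fixed, we may change the unit of time so that $X$ and $Z$ have scale 1.

*The instance.* Let $M=U\cup S_X\cup S_Z$. For $i\in M$, let $p_i\in[1,2h]$ be the finite processing time of $X$ or $Z$ on $i$. The two times agree when both are finite. Let $d=40h\alpha_v$ be their time on $v$. Define three subsets of $M$:

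- $M_Z=U\cup S_Z$;
- $M_X$ consists of the machines of $U\cup S_X$ on which $Z$ does not precede $X$;
- $P$ consists of the machines of $M$ that are feasible for $B$ and on which neither $X$ nor $Z$ precedes $B$.

Choose $y\in S_X\setminus(S_Z\cup S_B)$. Then
$$u\in P\cap M_X\cap M_Z,\qquad y\in M_X\setminus(P\cup M_Z).$$
Choose positive integers $l$ and $k$ such that
$$t^*=lp_y\in[12h,14h),\qquad r^*=t^*-kp_u\in[h,3h).$$

A *point* is a pair $(i,\nu)$ with $i\in M$ and $\nu$ a positive integer. Its *nominal time* is $r^*+\nu p_i$ if $i\in P$, and $\nu p_i$ otherwise. By linear independence, $(u,k)$ and $(y,l)$ are the only points of nominal time $t^*$, and no point has nominal time $d$. Choose $\eta\in(0,1)$ so that all other points are more than $2\eta$ away from $t^*$, and all points are more than $2\eta$ away from $d$.

Call a point *early* if its nominal time is less than $t^*$. Set
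$$\begin{aligned}
n_X&=1+\#\{\text{early points on }M_X\},\\
n_Z&=\#\{\text{points on }M_Z\text{ of nominal time}<d\}-\#\{\text{early points on }M_X\cap M_Z\}.
\end{aligned}$$
Neither these numbers nor $\eta$ depend on $H$. We require
$$H\ge6h^2/\eta,\qquad H>2h(n_X+n_Z)+24h^2.\tag{3.1}$$

Write $\mu b_i$ for the time of a job of $B$ on $i$, so that $b_v=H$. Put
$$Q=P\cup(S_B\setminus M)\cup(V\setminus\{v\}),\qquad
\beta=\sum_{i\in Q}\frac1{b_i},\qquad
n_B=\Bigl\lfloor\frac{r^*}{\mu}\Bigl(\beta+\frac1{2H}\Bigr)\Bigr\rfloor .$$
We have $\beta\ge1/(2h)$ because $u\in Q$, and the table gives $\beta+1/H\le4$. Define
$$r^+=r^*\,\frac{\beta+1/(2H)}{\beta},\qquad r^-=r^*\,\frac{\beta+1/(2H)}{\beta+1/H}.$$
By (3.1),
$$r^*-\eta/2\le r^-<r^*<r^+\le r^*+\eta/2 .$$

The instance consists of $n_X$, $n_Z$, and $n_B$ jobs from the respective classes. Suppose that it has an equilibrium, and let $r_i$ be the load of $B$ on machine $i$.

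*The machines used in equilibrium.* By (3.1), all jobs together take less than $H$ on $u$. So no job of $X$ or $Z$ uses $V\setminus\{v\}$, and no other job runs before $B$ on a machine of $Q$. Lemma 3.1 gives $r_i\ge T_B-\mu H$ for $i\in Q$, and hence $\beta(T_B-\mu H)\le\mu n_B$. For small $\lambda$,
$$T_B\le r^++\mu H<r^*+\eta<4h .$$

On a machine of $M_X$, only $B$ can precede $X$, and only if the machine is in $P$. The early points on $M_X$ and the point $(y,l)$ therefore give $X$ at least $n_X$ slots no later than $t^*$. By Lemma 3.1, $T_X\le t^*$. In particular, $X$ does not use $v$.

Next we show that $T_Z\ge24h$. This is clear if $T_Z\ge d$. Otherwise $Z$ uses only $M_Z$, so $n_Z\le T_Z\sum_{i\in M_Z}1/p_i$. Each $i\in M_Z$ has at least $(d-t^*)/p_i-1\ge24h/p_i$ points with nominal time in $[t^*,d)$, and $n_Z$ counts all of them. The bound follows. By Lemma 3.1, on a machine of $M$ where $Z$ precedes $X$, the load ahead of $X$ is at least $22h>T_X$. Thus $X$ uses only $M_X$.

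Similarly, each $i\in M_X$ has at least $(t^*-r^*)/p_i-1\ge7h/p_i$ early points, so $T_X\ge7h$. On a machine of $M$ where $X$ or $Z$ precedes $B$, the load ahead of $B$ is therefore at least $5h>T_B$. Thus $B$ uses only $Q\cup\{v\}$.

Define the *actual time* of a point on machine $i$ to be its nominal time, shifted by $r_i-r^*$ if $i\in P$. By what we have shown, the slots of $X$ on $M_X$ are the actual times of the points there, and $X$ occupies the $n_X$ earliest of them. The slots of $Z$ on $M_Z$ are the actual times of the points that $X$ leaves free. We distinguish two cases.

*Case 1: a job of $Z$ uses $v$.* Then $T_Z\ge d$. Since $Z\prec_vB$ and $d>T_B$, the class $B$ uses only $Q$. Its loads on $Q$ differ by at most $\mu H$ and satisfy $\sum_{i\in Q}r_i/b_i=\mu n_B$. Hence they are arbitrarily close to $r^+$ when $\lambda$ is small, and we may assume that they lie in $(r^*,r^*+\eta)$.

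The point $(u,k)$ is now later than $(y,l)$. So $X$ occupies the early points on $M_X$ and the point $(y,l)$. As $y\notin M_Z$, this leaves $Z$ with $n_Z$ slots on $M_Z$ earlier than $d$. By Lemma 3.1 they are all occupied. Together with the job on $v$, this is more jobs than $Z$ has.

*Case 2: no job of $Z$ uses $v$.* Now no other job runs before $B$ anywhere on $Q\cup\{v\}$. By the same reasoning, the loads of $B$ on these machines are arbitrarily close to $r^-$, and we may assume that they lie in $(r^*-\eta,r^*)$.

So $X$ occupies the early points on $M_X$ and the point $(u,k)$. This leaves $Z$ with only $n_Z-1$ slots on $M_Z$ at or before time $d$, and hence $T_Z>d$. But $Z\prec_vB$ and $X$ does not use $v$, so $Z$ has an unoccupied slot on $v$ at time $d$. This contradicts Lemma 3.1. $\square$

## 4 A lower bound for IIA mechanisms

We now show that a mechanism can avoid the pattern of Lemma 3.2 only at a polynomial cost in makespan.

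**THEOREM 4.1.** *There is an absolute constant $c>0$ with the following property. If an IIA ordering mechanism for $m$ machines has an equilibrium on every instance, then there is an instance on which all its equilibria have makespan at least $c\sqrt m\cdot\mathrm{OPT}$.*

Fix such a mechanism. We may assume that $m$ is large. Use the notation of Section 3 with $h=\lfloor\sqrt{m/2}\rfloor$. Take $H$ and $\lambda$ from Lemma 3.2, decreasing $\lambda$ so that $\lambda H\le1/h^2$.

Let $\mathcal F$ be a family of $h^8$ subsets of $Y$, none of which is contained in the union of two others. Such families are known as superimposed codes [11]. Independent uniformly random subsets fail to form one with probability at most $h^{24}(7/8)^h<1$. From now on we use only types $(a,v,S)$ with $S\in\mathcal F$.

For every type $\tau$ and every $s\in\{1,\dots,L\}$, with $L$ specified below, create a class $[\tau,s]$ of scale $\lambda^s$. All jobs receive distinct IDs. We can make these classes separated while keeping them as large as we wish. Indeed, consider two classes of $2N$ jobs each and a machine feasible for both. Keep the first $N$ jobs of the class whose $N$th job comes earlier, and the last $N$ jobs of the other class. This separates the two classes on that machine. Trim the remaining classes to the same size, and repeat for every pair of classes and every machine.

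Color each pair $s<s'$ by the set of triples $(\sigma,\tau,i)$ for which $[\sigma,s]\prec_i[\tau,s']$. The number of colors does not depend on $L$. By Ramsey's theorem [12], if $L$ is large enough, there are exponents $s_1<\dots<s_{h^2}$ all of whose pairs have the same color. We retain only these exponents.

Machines in $U\cup V$ are feasible for all types. For such a machine $i$, write $\sigma\rhd_i\tau$ if $[\sigma,s]\prec_i[\tau,s']$ for retained exponents $s<s'$. In words, large jobs of type $\sigma$ precede small jobs of type $\tau$. If this fails, then the small jobs of type $\tau$ precede the large jobs of type $\sigma$. Write $\sigma\rhd_U\tau$ if $\sigma\rhd_u\tau$ for all $u\in U$. We need two properties.

- **I.** Each $\rhd_i$ is transitive, and hence so is $\rhd_U$.
- **II.** If $\sigma\rhd_i\tau$ and $\sigma'\rhd_i\tau'$, then $\sigma\rhd_i\tau'$ or $\sigma'\rhd_i\tau$.

Property I follows by using three exponents. For Property II, the earlier of $[\sigma,s_1]$ and $[\sigma',s_1]$ precedes both $[\tau,s_2]$ and $[\tau',s_2]$.

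We regard $U\times V$ as a matrix with $h$ rows and $h^2$ columns. The type $(a,v,S)$ belongs to the cell $(a,v)$.

**LEMMA 4.1.** *One type can be selected from each cell so that the following holds. If $\sigma$ is a selected type in column $v$, and $\tau$ is a selected type in another column, then $\sigma\rhd_v\tau$ implies $\sigma\rhd_U\tau$.*

*Proof.* Given a type $\tau$, a machine $u\in U$, and a cell, consider the types $\sigma$ in that cell with $[\tau,s_2]\prec_u[\sigma,s_1]$. Order them by the positions of the classes $[\sigma,s_1]$ on $u$. Call the first two of them, or all if there are fewer, *exceptional* for $(\tau,u)$.

Select a type from each cell independently and uniformly. There are $h^3$ cells. The probability that some selected type is exceptional for another selected type and some $u$ is therefore at most $h^6\cdot h\cdot2/h^8<1$. Fix a selection for which this does not happen.

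Suppose that $\sigma$ and $\tau$ violate the lemma, and put $Z=[\sigma,s_1]$ and $B=[\tau,s_2]$. Then $Z\prec_vB$, and $B\prec_uZ$ for some $u\in U$. Since $\sigma$ is not exceptional, two other types of its cell give classes $X$ of exponent $s_1$ with $B\prec_uX\prec_uZ$. At least one of them has $S_X\ne S_B$. As also $S_X\neq S_Z$, the choice of $\mathcal F$ gives $S_X\not\subseteq S_Z\cup S_B$. Lemma 3.2 now yields an instance with no equilibrium, contrary to our assumption. $\square$

The last lemma bounds the makespan when each class in a sequence is held up, on the machine intended for it, by all earlier classes.

**LEMMA 4.2.** *Let $K_1,\dots,K_k$ be distinct retained classes, where $2\le k\le h^2$. Let $i_1,\dots,i_k\in U\cup V$ be distinct machines such that $K_r\prec_{i_t}K_t$ whenever $r<t$. Write $p(i,t)$ for the time of a job of $K_t$ on $i$, and put*
$$\Gamma=\sum_i\ \max_{t:\,i_t\ne i}\frac{p(i_t,t)}{p(i,t)},$$
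*where $1/\infty=0$. Then there is an instance with $\mathrm{OPT}\le1$ in which every equilibrium has makespan at least $(k-2)/(1+\Gamma)$.*

*Proof.* All finite processing times are at most $\gamma=1/h^2$. Take $\lfloor1/p(i_t,t)\rfloor$ jobs of $K_t$, and give each of them weight $p(i_t,t)$. Assigning $K_t$ to $i_t$ shows that $\mathrm{OPT}\le1$. The total weight is at least $k(1-\gamma)\ge k-1$.

Consider an equilibrium of makespan $T$. Let $D_t=\max_{r\le t}T_{K_r}$, with $D_0=0$. By Lemma 3.1, the load ahead of $K_t$ on $i_t$ is at least $D_{t-1}-\gamma$. The jobs of $K_t$ finish by $D_t$, so those on $i_t$ have total weight at most $D_t-D_{t-1}+\gamma$. Summed over $t$, this is at most $T+1$.

Every machine has load at most $T$, so all remaining jobs have total weight at most $\Gamma T$. Hence $k-1\le T+1+\Gamma T$. $\square$

*Proof of Theorem 4.1.* We use only the types selected in Lemma 4.1. Call a type $\sigma$ in column $v$ *heavy* if some type $\tau$ in another column satisfies
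$$\sigma\rhd_v\tau\qquad\text{and}\qquad\tau\rhd_U\sigma .$$
We call $\tau$ a *witness* for $\sigma$. Either some column contains at least $h/2$ heavy types, or some row contains at least $h^2/2$ types that are not heavy.

Suppose first that column $v$ contains $k\ge h/2$ heavy types. Let $\sigma,\sigma'$ be two of them, with witnesses $\tau,\tau'$. By Property II and symmetry, we may assume that $\sigma\rhd_v\tau'$. Lemma 4.1 gives $\sigma\rhd_U\tau'$, and since $\tau'\rhd_U\sigma'$, we obtain $\sigma\rhd_U\sigma'$. Thus any two of these types are comparable under the transitive relation $\rhd_U$. They can therefore be listed as $\sigma_1,\dots,\sigma_k$ so that $\sigma_r\rhd_U\sigma_t$ for $r<t$.

Apply Lemma 4.2 with $K_t=[\sigma_t,s_t]$, taking $i_t\in U$ to be the row of $\sigma_t$. Each machine of $U\cup Y$ contributes at most $2/h$ to $\Gamma$. Machine $v$ contributes at most $1/(20h)$, and each other machine of $V$ at most $2/H$. So $\Gamma\le5$, and every equilibrium of the resulting instance has makespan at least
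$$\frac{h/2-2}{6}=\Omega(h).$$

Suppose instead that row $a$ contains $k\ge h^2/2$ types that are not heavy. For distinct $\sigma,\tau$ among them, draw an arc from $\sigma$ to $\tau$ if $\sigma\rhd_v\tau$, where $v$ is the column of $\sigma$. By Lemma 4.1, such an arc implies $\sigma\rhd_U\tau$. If the arc lay on a directed cycle, then Property I, applied to the rest of the cycle, would give $\tau\rhd_U\sigma$, making $\sigma$ heavy. The digraph is therefore acyclic. List its types as $\sigma_1,\dots,\sigma_k$ so that all arcs go forward.

Let $K_t=[\sigma_t,s_{k+1-t}]$, and let $i_t\in V$ be the column of $\sigma_t$. For $r<t$, the class $K_r$ has the smaller scale, and there is no arc from $\sigma_t$ to $\sigma_r$. Hence $K_r\prec_{i_t}K_t$, and Lemma 4.2 applies. Machine $a$ contributes at most $80h$ to $\Gamma$. Each other machine of $U\cup Y$ contributes at most $80$, and each machine of $V$ at most $80h/H$. So $\Gamma\le240h+1$, and every equilibrium of the resulting instance has makespan at least
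$$\frac{h^2/2-2}{240h+2}=\Omega(h).$$

In both cases $\mathrm{OPT}\le1$. Since $h=\Theta(\sqrt m)$, the theorem follows. $\square$
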